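# Causal discovery in signed heavy-tailed linear structural equation models via bivariate scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krali (2025) characterised the causal orders of a heavy-tailed linear structural equation model through scalings of its angular measure. His criterion requires non-negative edge weights and uses angular measures whose dimension grows to the number of nodes, $d$. We give a criterion that uses only bivariate angular measures and holds for arbitrary real weights, even when paths cancel. It identifies all causal orders for any tail index, and the graph and its standardised weights when that index is known. We show that $\binom d2+d-1$ linear combinations of bivariate scalings suffice, and that no shorter continuous summary of the angular measure determines the signed graph. If feedback is allowed, the least dimension that identifies ancestry rises from two to three. A rank-based algorithm is consistent under regular variation and, under a second-order condition, has polynomial sample complexity without any sparsity assumption.

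*AMS 2020 Subject Classifications:* 60G70; 62D20; 62G32; 62H22

**Keywords:** angular measure; causal discovery; extreme value theory; faithfulness; heavy tails; linear structural equation model

## 1 Introduction and motivation

A flood or a market crash is seldom confined to the place where it starts, and managing such risks requires knowing how large shocks travel. They can be damped as well as transmitted. A diversion lowers the flow downstream, and a hedge is designed to cancel a loss. Causal methods for extremes should therefore accommodate effects of both signs, and must do so from few observations.

We study the linear structural equation model (LSEM) on a directed acyclic graph (DAG) with nodes $V=\{1,\dots,d\}$, $d\ge2$:
$$X_i=\sum_{j\in\mathrm{pa}(i)}c_{ij}X_j+s_{ii}Z_i,\qquad i\in V. \tag{1.1}$$
The innovations $Z_i$ are independent and regularly varying, $s_{ii}>0$, and the edge weights are arbitrary non-zero real numbers. The model with positive weights is called LSEM+.

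Refining the approach of Klüppelberg and Krali (2021), Krali (2025, Theorems 1 and 2) showed that scalings of maxima identify the causal orders of an LSEM+. Once a set $I$ of nodes has been ordered, his criterion for the next node uses angular measures of dimension $|I|+2$. He notes that the sign restriction comes from the method, and asks whether the dimension can be reduced.

Existing pairwise methods rely on a large shock at a node reaching all its descendants. Gnecco et al. (2021) introduced the causal tail coefficient, and allow real weights provided that no total effect of an ancestor vanishes. This is a faithfulness condition. For non-negative models, Routh and Bai (2026) recover the standardised coefficients from the $d(d-1)$ causal tail coefficients, and list the removal of non-negativity as future work. Routh (2026) estimates a causal order in such models from minimum ratios. Bücher and Krali (2026) develop limit theory and confidence graphs for the causal tail coefficient, and Leimenstoll and Schienle (2026) treat unequal tail indices. The separation-based method of Jiang et al. (2025) also requires a form of faithfulness.

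This paper establishes the following results.

1. Two moments of each bivariate angular measure give a necessary and sufficient criterion at every step of the ordering, with no condition on signs or cancellations (Theorems 1 and 2). They also determine the standardised coefficients.
2. The least number of continuous statistics of the angular measure that determine the signed DAG is exactly $\binom d2+d-1$ (Theorem 3).
3. With feedback, ancestry requires trivariate angular measures and the coefficients require four-dimensional ones. These dimensions also suffice (Theorem 4).
4. The criterion is stable, which gives finite-sample guarantees for a rank-based algorithm on dense signed graphs (Theorem 5 and Corollary 2).

Several ingredients are borrowed. Finding a source and removing its contribution is the principle of DirectLiNGAM (Shimizu et al., 2011), which regresses each variable on all those already ordered and uses the whole distribution. Recursive subtraction from pairwise tail coefficients appears in Gissibl et al. (2018) and in Routh and Bai (2026). One of our two moments is the dependence measure of Larsson and Resnick (2012), whose matrix was factorised by Cooley and Thibaud (2019). The use of the Borsuk–Ulam theorem to bound the number of continuous measurements is classical (DeVore et al., 1989). The matrices in the proof of Theorem 4 are tail analogues of the cumulant matrices of Cardoso and Souloumiac (1993).

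Section 2 describes the model and Section 3 defines the scalings. Section 4 contains the results, and Section 5 discusses their limits. Appendix A treats regular variation, Appendix B proves the identification results, and Appendix C covers estimation.

## 2 Graphs and linear structural equation models

### 2.1 Vocabulary and notation

We write $\mathrm{pa}(j)$ and $\mathrm{an}(j)$ for the parents and ancestors of $j$. A *source* has no parents. A set $I\subseteq V$ is *ancestral* if it contains the parents of all its elements. A *causal order* lists every node after its ancestors. An edge $k\to j$ is a *cover edge* if it is the only path from $k$ to $j$. The *signed DAG* records the edges and the signs of their weights.

We put $x^{\langle p\rangle}=\mathrm{sign}(x)|x|^p$, applied entrywise to vectors and matrices. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

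### 2.2 Solution via innovations

Let $C=(c_{ij})$, with zeros at non-edges, and let $S=\mathrm{diag}(s_{ii})$. Then
$$\boldsymbol X=A\boldsymbol Z,\qquad A=(\mathrm{Id}-C)^{-1}S. \tag{2.1}$$
Here $a_{jj}=s_{jj}$. For $k\ne j$, the ratio $a_{jk}/s_{kk}$ is the sum, over all paths from $k$ to $j$, of the products of their edge weights. Conversely,
$$S=\mathrm{diag}(A),\qquad C=\mathrm{Id}-SA^{-1}. \tag{2.2}$$

Let $\alpha>0$ be the tail index. Rescaling the nodes preserves the signed DAG, so we standardise them to have $\sum_k|a_{ik}|^\alpha=1$. The matrix
$$B=A^{\langle\alpha/2\rangle}$$
then has rows of unit Euclidean norm, and equals $A$ when $\alpha=2$.

### 2.3 Models with signed edge weights

When paths cancel, $b_{jk}$ may vanish for an ancestor $k$ of $j$. The next lemma records what remains true.

**Lemma 1.**

(i) We have $b_{jj}>0$. If $k\neq j$ and $b_{jk}\ne0$, then $k\in\mathrm{an}(j)$ and $b_{kj}=0$.

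(ii) We have $k\in\mathrm{an}(j)$ if and only if there are distinct nodes $k=k_0,\dots,k_r=j$, $r\geq1$, with $b_{k_hk_{h-1}}\ne0$ for all $h$.

(iii) If $I$ is ancestral and $j$ has an ancestor outside $I$, then there is a cover edge $k\to j$ with $k\notin I$, and $b_{jk}\ne0$.

## 3 Multivariate regular variation

**Assumptions A.**

- (A1) The $Z_k$ are independent. For some function $\bar F$, regularly varying with index $-\alpha$, and some $p_k\in[0,1]$, we have $P(Z_k>x)/\bar F(x)\to p_k$ and $P(Z_k<-x)/\bar F(x)\to1-p_k$ as $x\to\infty$.
- (A2) The nodes are standardised as in Section 2.2.

These hold throughout. The setting of Krali (2025) is the case of positive weights with $\bar F(x)=x^{-2}$ and $p_k=1$.

To remove the margins, put $\bar G_i(x)=P(|X_i|>x)$ and
$$Y_i=\mathrm{sign}(X_i)\,\bar G_i(|X_i|)^{-1/2}.$$
This transformation does not involve $\alpha$. For $K\subseteq V$, the angular measure $H_K$ is the weak limit of
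$$tP(\|\boldsymbol Y_K\|^2>t,\ \boldsymbol Y_K/\|\boldsymbol Y_K\|\in\cdot),\qquad t\to\infty.$$
We write $H=H_V$ and $H_{ij}=H_{\{i,j\}}$. The following is the signed form of a familiar representation.

**Proposition 1.** Let $\boldsymbol b_{Kk}=(b_{ik})_{i\in K}$. Then, omitting zero vectors from the sum,
$$H_K=\sum_k\|\boldsymbol b_{Kk}\|^2\left\{p_k\delta_{\boldsymbol b_{Kk}/\|\boldsymbol b_{Kk}\|}+(1-p_k)\delta_{-\boldsymbol b_{Kk}/\|\boldsymbol b_{Kk}\|}\right\}. \tag{3.1}$$
If $f(z\boldsymbol y)=z^2f(\boldsymbol y)$ for all real $z$, then $\int f\,\mathrm dH_K=\sum_kf(\boldsymbol b_{Kk})$. If $f$ is also continuous and non-negative, this integral equals $\lim_{t\to\infty}tP\{f(\boldsymbol Y_K)>t\}$.

In the last case the integral is the squared scaling of $f(\boldsymbol Y_K)^{1/2}$. We use the word *scaling* for such integrals whatever the sign of $f$.

**Definition 1.** For $i\ne j$, let
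$$\sigma_{ij}=\int\omega_i\omega_j\,\mathrm dH_{ij}(\boldsymbol\omega),\qquad \tau_{ij}=\int|\omega_j|\,\mathrm dH_{ij}(\boldsymbol\omega).$$

The first quantity is written $\sigma_{ij}^2$ by Krali (2025). The second is asymmetric in $i$ and $j$. With $\varphi(x,y)=|x|(x^2+y^2)^{1/2}$, Proposition 1 gives
$$\sigma_{ij}=\sum_kb_{ik}b_{jk},\qquad\tau_{ij}=\sum_k\varphi(b_{jk},b_{ik}). \tag{3.2}$$
We use (3.2) also for $i=j$, so that $\sigma_{jj}=1$, $\tau_{jj}=\sqrt2$ and $\Sigma=(\sigma_{ij})=BB^\top$.

## 4 Structure learning

### 4.1 Identification of source nodes

Our criterion comes from the fact that $\varphi(x,y)$ is the length of the planar vector $(x^2,xy)$. The triangle inequality therefore compares the two scalings in (3.2).

**Lemma 2.** For vectors $\boldsymbol x,\boldsymbol y$ of equal length, let
$$D(\boldsymbol x,\boldsymbol y)=\sum_k\varphi(x_k,y_k)-\{\|\boldsymbol x\|^4+(\boldsymbol x^\top\boldsymbol y)^2\}^{1/2}.$$
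Then $D\ge0$, with equality if $\boldsymbol x$ has at most one non-zero entry. If $\|\boldsymbol x\|,\|\boldsymbol y\|\le1$ and $y_j=0$, then $D\ge x_j^2|x_k|y_k^2/4$ for all $k\ne j$.

**Theorem 1.** In every LSEM, $\tau_{ij}\ge(1+\sigma_{ij}^2)^{1/2}$ for all $i,j$. Node $j$ is a source if and only if equality holds for all $i$.

**Example 1.** Take $\alpha=2$, identically distributed non-negative innovations, and, before standardisation,
$$X_3=Z_3,\qquad X_2=X_3+Z_2,\qquad X_1=X_2-X_3+Z_1=Z_1+Z_2 .$$
The rows of $B$ are $(1,1,0)/\sqrt2$, $(0,1,1)/\sqrt2$ and $(0,0,1)$.

Each non-zero entry of the first row is maximal in its column. Node 1 therefore satisfies the source criterion of Krali (2025, Theorem 1), although it is last in the causal order. Moreover $(X_1,X_2)$ is exchangeable and $X_1$ is independent of $X_3$, so neither pair alone reveals an ancestor of node 1.

Theorem 1 rejects node 1, since $\tau_{21}=(1+\sqrt2)/2>\sqrt5/2$. It rejects node 2, since $\tau_{32}=(1+\sqrt3)/2>\sqrt{3/2}$. It accepts node 3.

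### 4.2 Identification of descendants

Suppose that an ancestral set $I$ and the columns of $B$ indexed by $I$ have been found. We subtract their contributions from the scalings, and so avoid enlarging the angular measure:
$$\sigma^I_{ij}=\sigma_{ij}-\sum_{k\in I}b_{ik}b_{jk},\qquad \tau^I_{ij}=\tau_{ij}-\sum_{k\in I}\varphi(b_{jk},b_{ik}).$$
Define
$$\Delta^I_{ij}=\tau^I_{ij}-\{(\sigma^I_{jj})^2+(\sigma^I_{ij})^2\}^{1/2}. \tag{4.1}$$

**Theorem 2.** In any LSEM, let $I$ be ancestral and $j\notin I$. Then $\Delta^I_{ij}\ge0$ for all $i$, and $j$ has no ancestors outside $I$ if and only if
$$\Delta^I_{ij}=0\qquad\text{for all } i\notin I .$$
In that case $\Delta^I_{ij}=0$ for all $i\in V$, and
$$b_{ij}=\sigma^I_{ij}/(\sigma^I_{jj})^{1/2},\qquad i\in V. \tag{4.2}$$
Otherwise there is a cover edge $k\to j$ with $k\notin I$ and
$$\Delta^I_{kj}\ge b_{jj}^2\,|b_{jk}|\,b_{kk}^2/4>0. \tag{4.3}$$

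Formula (4.2) supplies the column needed at the next step. Iteration from $I=\emptyset$, together with Lemma 1(ii) and (2.2), gives the following.

**Corollary 1.** The bivariate scalings $\sigma_{ij}$ and $\tau_{ij}$ determine $B$, the ancestral relation and all causal orders, without knowledge of $\alpha$ or the $p_k$. Given $\alpha$, they also determine the DAG and the standardised matrices $C$ and $S$.

**Example 2.** In Example 1, put $I=\{3\}$. Formula (4.2) gives the third column of $B$, namely $(0,1/\sqrt2,1)^\top$. Then $\Delta^I_{12}=0$ and $\Delta^I_{21}=(1+\sqrt2-\sqrt5)/2>0$, so node 2 precedes node 1.

### 4.3 The number of scalings

Fix the law of $\boldsymbol Z$. A *summary of length* $N$ is a map from the angular measures $H$ of the models (1.1) to $\mathbb R^N$ that is continuous under weak convergence. Any $N$ integrals of continuous functions form a summary, whatever the dimensions of the margins involved. This includes scalings of maxima. Put
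$$N_d=\binom d2+d-1,\qquad\tau_j=\sum_{i\in V}\tau_{ij}.$$

**Theorem 3.**

(i) The $N_d$ numbers $(\sigma_{ij})_{i<j}$ and $(\tau_j-\tau_d)_{j<d}$ determine $B$, and hence the signed DAG.

(ii) Every summary of length $N<N_d$ takes the same value at two LSEMs with different signed DAGs.

(iii) Every summary of length $N<\binom d2$ takes the same value at two LSEM+ models with different DAGs. If $N<\lfloor d^2/4\rfloor$, the two models can be chosen to have different ancestral relations.

Thus (i) is exactly optimal for signed models, and is within $d-1$ of optimal for recovering the DAG of an LSEM+. The lower bounds do not cover discontinuous functionals, such as the causal tail coefficient, or the weaker task of producing a single causal order.

### 4.4 Models with feedback

In this subsection only, the graph may have directed cycles. We require $C$ to have zero diagonal and $\mathrm{Id}-C$ to be invertible. Then (2.1) and Proposition 1 still hold.

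Even the full distribution now determines $A$ only up to the order and scale of its columns (Lacerda et al., 2008), although the strongly connected components remain identifiable (Sharifian et al., 2025). We find how many variables must be observed jointly in the tail.

**Theorem 4.** Allow feedback, and let $\alpha$ be known.

(i) The measures $H_K$ with $|K|\le3$ determine all ancestral sets, and hence the ancestral relation. For $d\ge4$, those with $|K|\le2$ do not in general.

(ii) The measures $H_K$ with $|K|\le4$ determine $A$ up to the order and signs of its columns. For $d\ge4$, those with $|K|\le3$ do not in general.

### 4.5 A consistent algorithm

We return to DAGs. The following algorithm takes $O(d^3)$ operations.

**Algorithm 1.** The input consists of a symmetric matrix $(\hat\sigma_{ij})$ and a matrix $(\hat\tau_{ij})$. Set $J=V$ and $\hat B=0$. While $J\ne\emptyset$:

1. Compute $\hat\Delta_{ij}=\hat\tau_{ij}-(\hat\sigma_{jj}^2+\hat\sigma_{ij}^2)^{1/2}$ for $i,j\in J$.
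2. Choose $j\in J$ minimising $\max_{i\in J}\hat\Delta_{ij}$, and append it to the order.
3. If $\hat\sigma_{jj}\le0$, report failure. Otherwise set $\hat b_{ij}=\hat\sigma_{ij}/\hat\sigma_{jj}^{1/2}$ for $i\in J$.
4. Remove $j$ from $J$. For $i,l\in J$, subtract $\hat b_{ij}\hat b_{lj}$ from $\hat\sigma_{il}$ and $\varphi(\hat b_{lj},\hat b_{ij})$ from $\hat\tau_{il}$.

Let $\delta$ be the largest absolute error among the inputs. Put $\mu=\min_jb_{jj}$, and let $\lambda$ be the smallest eigenvalue of $\Sigma$. Let $\beta$ be the minimum of $|b_{jk}|$ over cover edges $k\to j$, with $\beta=1$ for the empty graph. All three numbers lie in $(0,1]$ for every LSEM. The constant $\beta$ involves only cover edges, along which cancellation is impossible.

**Theorem 5.**

(i) If $\delta\le\lambda\beta\mu^4/(250d)$, then Algorithm 1 returns a causal order, and every row of $\hat B-B$ has norm at most $2d\delta/\lambda$.

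(ii) Let $\kappa=500\sqrt d/\mu^6$. If $\kappa^d\delta\le1$, then Algorithm 1 does not fail, and $\max_{i,j}|\hat b_{ij}-b_{ij}|\le\kappa^d\delta$.

In (i) the errors do not compound with the depth of the graph. Part (ii) has a larger constant, but requires no lower bound on any edge weight. Some power of $d$ in (i) is unavoidable.

**Proposition 2.** Let $\alpha=2$ and $d=2r+3$, $r\geq1$. There are two LSEMs, with $\lambda,\beta,\mu$ bounded below by a universal positive constant, that orient one edge in opposite directions and whose scalings (3.2) differ by at most $2/\sqrt r$.

We now estimate the inputs from $n$ independent copies of $\boldsymbol X$, assuming that the innovations have continuous distributions. Let $R_{\ell i}$ be the rank of $|X_{\ell i}|$ among $|X_{1i}|,\dots,|X_{ni}|$, the largest having rank one. For a threshold $1\le m\le n$, put
$$\hat Y_{\ell i}=\mathrm{sign}(X_{\ell i})(m/R_{\ell i})^{1/2}.$$
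Let $f_1(x,y)=x^2+y^2+xy$ and $f_2(x,y)=x^2+y^2+\varphi(x,y)$. For $i\ne j$, define
$$\hat\sigma_{ij}=\frac1m\sum_{\ell=1}^n\mathbb 1\{f_1(\hat Y_{\ell j},\hat Y_{\ell i})>1\}-2,\qquad \hat\tau_{ij}=\frac1m\sum_{\ell=1}^n\mathbb 1\{f_2(\hat Y_{\ell j},\hat Y_{\ell i})>1\}-2. \tag{4.4}$$
The diagonal entries are set to their known values. The bias is measured by
$$\varepsilon(t)=\sup_{u\ge t}\ \max_{i\ne j}\ \max_{f\in\{f_1,f_2\}}\Big|uP\{f(Y_j,Y_i)>u\}-\sum_kf(b_{jk},b_{ik})\Big|,$$
which tends to zero as $t\to\infty$ by Proposition 1. For explicit rates we use a second-order condition.

- (A3) For some $M_0,\rho>0$, we have $|x^\alpha P(|Z_k|>x)-1|\le M_0x^{-\rho}$ for all $x\ge1$ and all $k$.

**Proposition 3.**

(i) For $0<\eta\le1/12$,
$$P\{\delta>50\eta+\varepsilon(n/(2m))\}\le6d^2\exp(-m\eta^2/12).$$

(ii) Under (A3), $\varepsilon(t)\le C_0d^2t^{-c_0}$ for $t\ge1$, where $C_0,c_0>0$ depend only on $\alpha,\rho,M_0$.

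**Corollary 2.** Run Algorithm 1 with the inputs (4.4).

(i) If $m\to\infty$ and $m/n\to0$, the output is a causal order with probability tending to one, and $\hat B\to B$ in probability. Given $\alpha$, substituting $\hat B^{\langle2/\alpha\rangle}$ in (2.2) estimates $C$ consistently.

(ii) Assume (A3), let $\gamma\in(0,1)$, and put $g=\lambda\beta\mu^4/d$. For a constant $C_1$ depending only on $\alpha,\rho,M_0$, the output is a causal order with probability at least $1-\gamma$ whenever
$$m\ge C_1g^{-2}\log(6d^2/\gamma),\qquad n\ge C_1m\,(d^2/g)^{1/c_0}.$$

(iii) Assume (A3), fix $d$ and $\mu_0>0$, and let $m\to\infty$, $m/n\to0$. Then
$$\max_{i,j}|\hat b_{ij}-b_{ij}|=O_P\{m^{-1/2}+(m/n)^{c_0}\},$$
uniformly over all LSEMs with $\mu\ge\mu_0$.

## 5 Conclusion

Bivariate angular measures suffice at every step of causal discovery in a heavy-tailed LSEM, and neither positivity nor faithfulness is needed. The number of scalings in Theorem 3(i) and the dimensions in Theorem 4 cannot be reduced.

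We have assumed a common tail index and no hidden confounders, and we use both tails of any variable that has two. The constants have not been optimised, and we report no numerical study. Two quantitative questions remain open. The best tolerance in Theorem 5(i) lies between the orders $d^{-1}$ and $d^{-1/2}$. We also do not know whether a well-conditioned model admits a constant polynomial in $d$ in Theorem 5(ii).

# Appendix

## A Multivariate regular variation

**Proof of Proposition 1.** Choose $x_t$ with $t\bar F(x_t)\to1$. By independence, $tP(\boldsymbol Z/x_t\in\cdot)$ converges, away from the origin, to a measure on the coordinate axes (Resnick, 2007, Section 6.5). The limit gives mass $p_kz^{-\alpha}$ to $\{u\boldsymbol e_k:u>z\}$ and mass $(1-p_k)z^{-\alpha}$ to its negative.

Hence $tP(\boldsymbol X/x_t\in\cdot)$ converges to the image of this measure under $A$. By (A2), $t\bar G_i(x_tv)\to v^{-\alpha}$ for $v>0$. The monotone maps
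$$v\mapsto\mathrm{sign}(v)\{t\bar G_i(x_t|v|)\}^{-1/2}$$
therefore converge locally uniformly to $v^{\langle\alpha/2\rangle}$, and they send $X_i/x_t$ to $Y_i/\sqrt t$.

It follows that $tP(\boldsymbol Y/\sqrt t\in\cdot)$ converges to a measure carried by the lines through the columns $\boldsymbol b_{Vk}$. This measure gives mass $p_kz^{-2}$ to $\{u\boldsymbol b_{Vk}:u>z\}$ and mass $(1-p_k)z^{-2}$ to its negative. Projection onto the coordinates in $K$ yields (3.1) and the integral formula.

For continuous $f\ge0$, the set $\{f>1\}$ is bounded away from the origin. Its boundary meets each line in at most two points, and its limiting mass is $\sum_kf(\boldsymbol b_{Kk})$. ∎

## B Proofs for Sections 2 and 4.1–4.4

**Proof of Lemma 1.** Part (i) follows from the path expansion of $A$ and acyclicity, and implies the "if" statement in (ii).

Let $l\in\mathrm{an}(j)$, and take a longest path from $l$ to $j$. Each of its edges is a cover edge, since otherwise the path could be lengthened. For a cover edge $k\to i$, we have $a_{ik}=c_{ik}s_{kk}\ne0$. This proves (ii).

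If $I$ is ancestral and $l\notin I$, then no node of this path lies in $I$. Its last edge proves (iii). ∎

**Proof of Lemma 2.** Put $\boldsymbol v_k=(x_k^2,x_ky_k)$. Then $D=\sum_k\|\boldsymbol v_k\|-\|\sum_k\boldsymbol v_k\|$, which proves the first two claims.

For the last claim, assume $x_jx_k\ne0$, and put $r=(x_k^2+y_k^2)^{1/2}$. Since $\boldsymbol v_j=(x_j^2,0)$,
$$D\ge\|\boldsymbol v_j\|+\|\boldsymbol v_k\|-\|\boldsymbol v_j+\boldsymbol v_k\|
=\frac{2(\|\boldsymbol v_j\|\|\boldsymbol v_k\|-\boldsymbol v_j^\top\boldsymbol v_k)}{\|\boldsymbol v_j\|+\|\boldsymbol v_k\|+\|\boldsymbol v_j+\boldsymbol v_k\|}
\ge\frac{x_j^2|x_k|(r-|x_k|)}{x_j^2+|x_k|r}.$$
Here $r-|x_k|=y_k^2/(r+|x_k|)\ge y_k^2/(1+\sqrt2)$. By the Cauchy–Schwarz inequality, the last denominator is at most $(x_j^2+x_k^2)^{1/2}(x_j^2+r^2)^{1/2}\le\sqrt2$. Finally, $\sqrt2(1+\sqrt2)<4$. ∎

**Proof of Theorems 1 and 2.** Theorem 1 is the case $I=\emptyset$ of Theorem 2. Let $\boldsymbol r_i=(b_{ik})_{k\notin I}$. By (3.2),
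$$\sigma^I_{ij}=\boldsymbol r_i^\top\boldsymbol r_j,\qquad\Delta^I_{ij}=D(\boldsymbol r_j,\boldsymbol r_i)\ge0 .$$

If $j$ has no ancestors outside $I$, then $b_{jj}$ is the only non-zero entry of $\boldsymbol r_j$. Thus $\Delta^I_{ij}=0$ and $\sigma^I_{ij}=b_{ij}b_{jj}$ for all $i$, which gives (4.2).

Otherwise, Lemma 1(iii) provides a cover edge $k\to j$ with $k\notin I$, $b_{jk}\ne0$ and $b_{kj}=0$. Lemma 2, applied with $\boldsymbol x=\boldsymbol r_j$ and $\boldsymbol y=\boldsymbol r_k$, gives (4.3). ∎

**Proof of Theorem 3.** (i) Suppose that an ancestral set $I\neq V$ and its columns are known. For $j\notin I$, put $\Delta^I_j=\sum_{i\in V}\Delta^I_{ij}$. By (4.1), the quantity $\Delta_j^I-\tau_d$ can be computed from $\tau_j-\tau_d$, $\Sigma$ and the known columns.

By Theorem 2, $\Delta^I_j\ge0$, with equality exactly when $j$ has no ancestors outside $I$. At least one such $j$ exists. These nodes are therefore the minimisers of $\Delta^I_j-\tau_d$. Choose one, find its column from (4.2), add it to $I$, and repeat.

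(ii) We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003, Section 2.1). A continuous map from the boundary of a cube in $\mathbb R^q$ to $\mathbb R^N$, where $N<q$, takes equal values at two points that are opposite about the centre.

To a matrix $C$ with acyclic support, associate the model with $S=\mathrm{Id}$, and then standardise it. This preserves the signs of $C$. Since $(\mathrm{Id}-C)^{-1}=\sum_{r<d}C^r$ has no zero row or column, (3.1) shows that $H$ depends continuously on $C$.

Write a point of $\mathbb R^{N_d}$ as $\boldsymbol z=((u_{ij})_{i<j},w_1,\dots,w_{d-1})$, and put $w_d=0$. Give node $i$ the height $h_i=i+w_i$. Define $C(\boldsymbol z)$, with zero diagonal, by
$$c_{ij}=u_{ij}(h_j-h_i)_+,\qquad c_{ji}=(h_i-h_j)_+,\qquad i<j.$$
This map is continuous. Every edge points to a node of strictly smaller height, so the graph is acyclic.

Suppose that $C(\boldsymbol z)$ and $C(-\boldsymbol z)$ have the same signed DAG, and fix $i<j$. The values of $h_j-h_i$ at $\pm\boldsymbol z$ are
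$$g_\pm=(j-i)\pm(w_j-w_i),$$
and their sum is positive. If one were negative, the edge $i\to j$ would occur in exactly one of the two graphs. Hence both are non-negative, and $|w_j-w_i|\le j-i$.

The two values of $c_{ij}$ are then $u_{ij}g_+$ and $-u_{ij}g_-$. Since $g_+$ and $g_-$ are not both zero, these have the same sign only if $u_{ij}=0$. Taking $j=d$ in the bound on $w$, we conclude that $\|\boldsymbol z\|_\infty\le d-1$.

Opposite points on the boundary of $[-d,d]^{N_d}$ therefore always give different signed DAGs. A summary of length $N<N_d$ agrees at one such pair.

(iii) Fix a DAG with $q$ edges, and give them the weights $\boldsymbol z\in[0,1]^q$. If $N<q$, the summary agrees at $\boldsymbol z$ and $\boldsymbol 1-\boldsymbol z$ for some boundary point $\boldsymbol z$. One coordinate of $\boldsymbol z$ equals 0 or 1, so the corresponding edge occurs in exactly one of the two models.

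A complete DAG has $q=\binom d2$, which gives the first claim. For the second, take all edges from the first $\lfloor d/2\rfloor$ nodes to the others. Then $q=\lfloor d^2/4\rfloor$, and in every subgraph the ancestors of a node are its parents. ∎

**Proof of Theorem 4.** Write $\boldsymbol a_k$ for the columns of $A$. Suppose that $g$ depends only on the coordinates in $K$, and that $g(z\boldsymbol x)=|z|^\alpha g(\boldsymbol x)$ for all real $z$. Proposition 1 gives
$$\sum_kg(\boldsymbol a_k)=\int g(\boldsymbol\omega^{\langle2/\alpha\rangle})\,\mathrm dH_K. \tag{B.1}$$

(i) By (B.1), each entry of
$$M_l=\sum_{k:\,a_{lk}\ne0}|a_{lk}|^{\alpha-2}\boldsymbol a_k\boldsymbol a_k^\top$$
is determined by an angular measure of dimension at most three. Let $I^*=\{k:a_{lk}\ne0\text{ for some }l\in I\}$. The columns of $A$ form a basis, so $\sum_{l\in I}M_l$ has rank $|I^*|$. The rows are also linearly independent, so $|I^*|\ge|I|$.

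It suffices to show that $I$ is ancestral if and only if $|I^*|=|I|$. If $I$ is ancestral, then $\mathrm{Id}-C$ and $A$ are block triangular, so $I^*\subseteq I$.

Conversely, let $|I^*|=|I|$. The block of $A$ with rows $I$ and columns $I^*$ is then invertible. Hence the rows of $A^{-1}$ indexed by $I^*$ vanish outside the columns $I$. The matrix $A^{-1}=S^{-1}(\mathrm{Id}-C)$ has a non-zero diagonal, so $I^*\subseteq I$ and thus $I^*=I$. It follows that $c_{ij}=0$ for $i\in I$, $j\notin I$, as required.

For the negative statement, take identically distributed symmetric innovations and $d=4$. Larger $d$ is handled by adding isolated nodes. For $l=1,2,3$, with $l+1$ and $l+2$ read cyclically in $\{1,2,3\}$, consider the two models
$$X_l=X_{l+1}-X_{l+2}+2Z_l,\qquad X_4=\tfrac12(X_1+X_2+X_3)+Z_4,$$
$$X'_l=X'_{l+1}+X'_{l+2}-X'_4+2Z_l,\qquad X'_4=X'_1+X'_2+X'_3+2Z_4 .$$
Their unique solutions are
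$$X_l=Z_l+Z_{l+1},\qquad X_4=Z_1+Z_2+Z_3+Z_4,$$
$$X_l'=Z_l-Z_4,\qquad X_4'=Z_1+Z_2+Z_3-Z_4 .$$
All bivariate distributions agree. Yet node 4 is a parent of node 1 in the second model and has no descendants in the first.

(ii) For nodes $l\neq h$ and a line $\mathcal L$ through the origin of $\mathbb R^2$, consider
$$\sum_{k:\,(a_{lk},a_{hk})\in\mathcal L\setminus\{0\}}\|(a_{lk},a_{hk})\|^{\alpha-2}\boldsymbol a_k\boldsymbol a_k^\top .$$
By (B.1), this matrix is determined by angular measures of dimension at most four. Its range is spanned by the columns in the sum.

For $k\ne k'$, some $2\times2$ minor of $(\boldsymbol a_k,\boldsymbol a_{k'})$ is non-zero. One of these sums therefore includes $k$ and excludes $k'$. As the columns form a basis, the lines $\mathbb R\boldsymbol a_k$ are exactly the one-dimensional intersections of the ranges.

Write $\boldsymbol a_k=t_k\boldsymbol u_k$ with known vectors $\boldsymbol u_k$, and choose $l$ with $u_{lk}\ne0$. The coefficient of $\boldsymbol u_k\boldsymbol u_k^\top$ in $M_l$ is $|t_k|^\alpha|u_{lk}|^{\alpha-2}$. This determines $|t_k|$.

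For the negative statement, again take $d=4$ and identically distributed symmetric innovations. Let the columns of $A$ be the four vectors in $\{\pm1\}^4$ with first entry 1 and an even number of negative entries. Define $A'$ likewise with an odd number.

Both matrices have orthogonal columns. After changing the signs of columns, their inverses have positive diagonals, so both are of the form (2.1). The columns and their negatives make up the even vectors for $A$ and the odd vectors for $A'$. Deleting any coordinate maps each of these sets bijectively onto $\{\pm1\}^3$. By (3.1), all trivariate angular measures agree, although the columns differ. ∎

## C Stability and estimation

### C.1 Stability of Algorithm 1

We need two perturbation bounds. First, suppose that $\|\boldsymbol x\|,\|\boldsymbol y\|\le1$ and $\|\boldsymbol x'-\boldsymbol x\|,\|\boldsymbol y'-\boldsymbol y\|\le\eta\le1$. The Cauchy–Schwarz inequality and the identity $\varphi(x,y)=\|(x^2,xy)\|$ give
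$$\sum_k|x_k'y_k'-x_ky_k|\le3\eta,\qquad\sum_k|\varphi(x_k',y_k')-\varphi(x_k,y_k)|\le6\eta. \tag{C.1}$$

Second, let $\Omega$ be symmetric with $\|\Omega\|_F\le1/2$. The lower-triangular Cholesky factor $T$ of $\mathrm{Id}+\Omega$ satisfies the standard bound
$$\|T-\mathrm{Id}\|_F\le2\|\Omega\|_F. \tag{C.2}$$
To see this, let $T_u$ be the factor of $\mathrm{Id}+u\Omega$ for $0\le u\le1$, and put $\Gamma=T_u^{-1}\dot T_u$. Then $\Gamma$ is lower triangular and $\Gamma+\Gamma^\top=T_u^{-1}\Omega T_u^{-\top}$. Hence
$$\|\Gamma\|_F\le\|\Gamma+\Gamma^\top\|_F/\sqrt2\le\sqrt2\|\Omega\|_F .$$
Since $\|T_u\|\le\sqrt{3/2}$, we obtain $\|\dot T_u\|_F\le\sqrt3\|\Omega\|_F$. Integration gives (C.2).

**Proof of Theorem 5(i).** Put $\eta=2d\delta/\lambda$, so that $\delta\le\eta\le\beta\mu^4/125$. Suppose inductively that the selected nodes, forming a set $I$, are the beginning of a causal order. Complete that order and relabel the nodes, so that $B$ is lower triangular.

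The input matrix is $\hat\Sigma=B(\mathrm{Id}+\Omega)B^\top$, with $\|\Omega\|_F\le d\delta/\lambda$. It is therefore positive definite, and step 3 cannot fail. Its Cholesky factor is $L=BT$. By (C.2), every row of $L-B$ has norm at most $\eta$.

The columns computed so far are the first $|I|$ columns of $L$. For $i,j\notin I$, the current value of $\hat\sigma_{ij}$ is $\sum_{k\notin I}l_{ik}l_{jk}$. By (C.1), it is within $3\eta$ of $\sigma^I_{ij}$, and the current $\hat\tau_{ij}$ is within $\delta+6\eta$ of $\tau^I_{ij}$. Thus
$$|\hat\Delta_{ij}-\Delta^I_{ij}|\le\delta+6\eta+3\sqrt2\,\eta\le12\eta .$$

By Theorem 2, a node with no ancestors outside $I$ has $\max_i\hat\Delta_{ij}\le12\eta$. Every other node has $\max_i\hat\Delta_{ij}\ge\beta\mu^4/4-12\eta>12\eta$. The next selection is therefore valid. At termination $\hat B=L$, which gives the error bound. ∎

**Proof of Theorem 5(ii).** Put $\delta_r=\kappa^r\delta$. We show that, after $r$ steps, the current arrays on $J$ are within $\delta_r$ of the arrays obtained by applying (3.2) to the principal submatrix $B_{JJ}$. This holds for $r=0$. Suppose that it holds for some $r<d$, and note that $\delta_{r+1}\le1$.

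Let $\Delta_{ij}$ be $D$ evaluated at rows $j$ and $i$ of $B_{JJ}$. Then $|\hat\Delta_{ij}-\Delta_{ij}|\le3\delta_r$. The matrix $B_{JJ}$ is triangular in a causal order, so one of its rows has a single non-zero entry. The selected node $j$ consequently satisfies $\max_i\Delta_{ij}\le6\delta_r$. Lemmas 1(i) and 2 now give
$$|b_{jk}|\le24\delta_r/\mu^4,\qquad k\in J\setminus\{j\}. \tag{C.3}$$

It follows that, for $i\in J$,
$$|\hat\sigma_{ij}-b_{ij}b_{jj}|\le e:=25\sqrt d\,\delta_r/\mu^4=\mu^2\delta_{r+1}/20 .$$
In particular, $\hat\sigma_{jj}\ge\mu^2/2$ and $|\hat\sigma_{jj}^{1/2}-b_{jj}|\le e/\mu$. Therefore
$$|\hat b_{ij}-b_{ij}|\le\sqrt2\,(e+e/\mu)/\mu\le3e/\mu^2=0.15\,\delta_{r+1}. \tag{C.4}$$

By (C.1) for scalars, the errors after step 4 are at most $\delta_r+0.9\,\delta_{r+1}\le\delta_{r+1}$. This completes the induction. Every entry of $\hat B$ is either computed in step 3 and controlled by (C.4), or left at zero and controlled by (C.3). ∎

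**Proof of Proposition 2.** Label the nodes $1,\dots,2r+1,u,v$. In both models, let the first row of $B$ be $\boldsymbol e_1^\top$, and let row $h$ be $(2\boldsymbol e_h+\boldsymbol e_{h-1})^\top/\sqrt5$ for $2\le h\le2r+1$. Put
$$Q=\begin{pmatrix}1&0\\2^{-1/2}&2^{-1/2}\end{pmatrix},\qquad Q'=\begin{pmatrix}2^{-1/2}&2^{-1/2}\\0&1\end{pmatrix}.$$
In the first model, rows $u$ and $v$ form the matrix
$$3^{-1/2}\big(r^{-1/2}Q',\dots,r^{-1/2}Q',\ \boldsymbol 1,\ Q\big),$$
with $r$ copies of the first block and a single column of ones. In the second model, interchange $Q$ and $Q'$.

Both matrices have unit rows and positive diagonals, and are triangular in some order. They therefore define LSEMs through (2.2). By Lemma 1(ii), their unique causal orders are $1,\dots,2r+1,u,v$ and $1,\dots,2r+1,v,u$. The cover edges join consecutive nodes, and $\beta,\mu\ge6^{-1/2}$.

Split off the last two rows and columns of $B$. The first diagonal block has smallest singular value at least $5^{-1/2}$. The second is a fixed invertible matrix, and the off-diagonal block has norm at most $\sqrt2$. Hence $\lambda$ is bounded below uniformly in $r$.

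By homogeneity, the scalings of the pair $\{u,v\}$ agree in the two models. So do those of pairs that contain neither node. For a mixed pair, write
$$\tau_{ij}=1+\sum_k\{\varphi(b_{jk},b_{ik})-b_{jk}^2\},$$
and note that $0\le\varphi(x,y)-x^2\le|xy|$. At most two columns contribute to this sum or to $\sigma_{ij}$. Column $2r+1$ contributes equally in the two models, and any other contribution lies in $[0,r^{-1/2}]$. ∎

### C.2 Estimation of the scalings

Both $f=f_1$ and $f=f_2$ satisfy
$$\tfrac12(x^2+y^2)\le f(x,y)\le2(x^2+y^2). \tag{C.5}$$
The variables $\bar G_i(|X_i|)$ are uniform on $(0,1)$, so $tP\{f(Y_j,Y_i)>t\}\le8$ for all $t>0$.

**Proof of Proposition 3(i).** Put $U_{\ell i}=\bar G_i(|X_{\ell i}|)$ and $N_i(u)=\#\{\ell:U_{\ell i}\le u\}$. Then $R_{\ell i}=N_i(U_{\ell i})$ almost surely. Let $u_0=m/(4n)$.

The process $N_i(u)/u$ is a reverse martingale. Apply Doob's inequality to its exponentials, and then the binomial Chernoff bounds at $u_0$, as in Wellner (1978). This gives
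$$P\Big\{\sup_{u_0\le u\le1}\Big|\frac{N_i(u)}{nu}-1\Big|>\eta\Big\}\le2\exp(-m\eta^2/12).$$
We work outside these $d$ exceptional events.

Fix $i\neq j$, an observation $\ell$, and $f\in\{f_1,f_2\}$. Write $\hat f=f(\hat Y_{\ell j},\hat Y_{\ell i})$ and $\tilde f=(m/n)f(Y_{\ell j},Y_{\ell i})$. We claim that
$$\mathbb 1\{(1-6\eta)\tilde f>1\}\le\mathbb 1\{\hat f>1\}\le\mathbb 1\{(1+6\eta)\tilde f>1\}. \tag{C.6}$$

Suppose first that $U_{\ell i}<u_0$. Then $(m/n)Y_{\ell i}^2>4$ and $\hat Y_{\ell i}^2\ge4/(1+\eta)>3$. By (C.5), the last two indicators equal one. The same holds if $U_{\ell j}<u_0$.

Otherwise, each coordinate of $\hat{\boldsymbol Y}_\ell$ in the pair is the corresponding coordinate of $(m/n)^{1/2}\boldsymbol Y_\ell$, multiplied by a positive factor whose square lies in $[1-2\eta,1+2\eta]$. Each of the terms $x^2$, $y^2$, $xy$ and $\varphi(x,y)$ then changes by a factor in that interval. The absolute values of the terms of $f$ sum to at most $3f$. Hence $|\hat f-\tilde f|\le6\eta\tilde f$, which proves (C.6).

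The sums over $\ell$ of the outer indicators in (C.6) are binomial. With $t_\pm=n/\{m(1\pm6\eta)\}\ge n/(2m)$, their means are
$$m(1\pm6\eta)\,t_\pm P\{f(Y_j,Y_i)>t_\pm\}\le12m .$$
After division by $m$, these means are within $48\eta+\varepsilon(n/(2m))$ of $\sum_kf(b_{jk},b_{ik})$. This last sum is $2+\sigma_{ij}$ for $f_1$ and $2+\tau_{ij}$ for $f_2$.

By Bernstein's inequality, each binomial sum is within $2m\eta$ of its mean, except with probability at most $2\exp(-m\eta^2/12)$. There are $3d(d-1)$ such sums, and a union bound completes the proof. ∎

**Proof of Proposition 3(ii).** Fix $t\ge1$, and put
$$x=t^{1/\alpha},\quad q=x^{3/4},\quad\theta=dq/x,\quad\xi=\theta^{\min(\alpha,2)/4}+q^{-\rho}+d^2t^{-1/2}.$$
Then $\xi\le3d^2t^{-c_0}$ for some $c_0>0$ depending on $\alpha$ and $\rho$. It suffices to show that the bias at level $t$ is $O(\xi)$, where all implied constants depend only on $\alpha,\rho,M_0$. The bias is at most 8, so we may assume that $\xi$ is small.

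*One large innovation.* Let $k^*$ be the index of the largest $|Z_k|$, and let $\mathcal G$ be the event that at most one $|Z_k|$ exceeds $q$. By (A3),
$$tP(\mathcal G^c)\le t\sum_{k\ne l}P(|Z_k|>q,\ |Z_l|>q)=O(d^2t^{-1/2})=O(\xi).$$
If $u>0$ and $0\le w_k\le ut^{1/4}$, then $w_k|Z_k|^\alpha>tu$ implies $|Z_k|>q$. Summing over the possible values of $k^*$, and using (A3) and the last display, we obtain
$$tP(w_{k^*}|Z_{k^*}|^\alpha>tu)=\{1+O(\xi)\}\sum_kw_k/u+O(\xi). \tag{C.7}$$
Put $W_i=a_{ik^*}Z_{k^*}/x$. Since $|a_{ik}|\le1$, we have $|X_i/x-W_i|\le\theta$ on $\mathcal G$.

*The margins.* For $\sqrt\theta\le v\le8^{1/\alpha}$, apply (C.7) with $w_k=|a_{ik}|^\alpha$ and $u=(v\pm\theta)^\alpha\ge\theta^\alpha\ge t^{-1/4}$. Since $\theta/v\le\xi$, this gives
$$t\bar G_i(xv)=v^{-\alpha}\{1+O(\xi)\}.$$
Let $h_i(v)=\mathrm{sign}(v)\{t\bar G_i(x|v|)\}^{-1/2}$, and let $[\,\cdot\,]$ denote truncation to $[-2,2]$. The last display and the monotonicity of $h_i$ show that
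$$[h_i(v)]=[v^{\langle\alpha/2\rangle}]+O(\xi)$$
uniformly over all real $v$. Indeed, both functions are $O(\theta^{\alpha/4})$ for $|v|<\sqrt\theta$, and they coincide for $|v|>8^{1/\alpha}$.

The map $v\mapsto[v^{\langle\alpha/2\rangle}]$ is Hölder continuous with exponent $\min(\alpha/2,1)$. As $Y_i/\sqrt t=h_i(X_i/x)$, it follows that, on $\mathcal G$,
$$[Y_i/\sqrt t]=[W_i^{\langle\alpha/2\rangle}]+O(\xi).$$

*The pairs.* By (C.5), truncating the arguments of $f$ does not change the event $\{f>u\}$ when $u<2$. Also, $f$ is Lipschitz on $[-2,2]^2$. On $\mathcal G$, the event $\{f(Y_j,Y_i)>t\}$ therefore lies between two events of the form
$$\{f(b_{jk^*},b_{ik^*})\,|Z_{k^*}|^\alpha>tu\},\qquad u=1\pm O(\xi).$$
Apply (C.7) with $w_k=f(b_{jk},b_{ik})$. These weights sum to at most 4, so the bias is $O(\xi)$. ∎

**Proof of Corollary 2.** For (i), Proposition 3(i) and $\varepsilon(t)\to0$ give $\delta\to0$ in probability. Theorem 5(i) then applies, and the map in (2.2) is continuous at $A$.

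For (ii), take $\eta=g/25000$ in Proposition 3(i). By Proposition 3(ii), a sufficiently large $C_1$ ensures that $\varepsilon(n/(2m))\le g/500$ and that the exceptional probability is at most $\gamma$. Outside the exceptional event $\delta\le g/250$, and Theorem 5(i) applies.

For (iii), Proposition 3 gives $\delta=O_P\{m^{-1/2}+(m/n)^{c_0}\}$ uniformly over the models. The claim follows from Theorem 5(ii). ∎
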